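\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.76]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{nosep}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Counting Nash equilibria in large games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limit set and the exponential growth rate of the exact Nash equilibria of finite-player games that converge to a large game. The large game has finitely many actions and types and generic $C^1$ payoffs. In the finite games, players have equal weights, and each type has one payoff function, which converges in $C^1$. A distribution of individual randomized strategies is a limit of equilibria if and only if its mean is an equilibrium and, for each type, it is carried by the equilibria of a single linear game built from the payoff Jacobian. The number of $n$-player equilibria near it, counted by their supports, grows at a rate given by an explicit entropy. Neither answer depends on the approximating sequence. Each aggregate equilibrium is approached either by exactly one Nash equilibrium or by exponentially many.

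\bigskip
\noindent\textbf{JEL classification}: C62; C72

\medskip
\noindent\textbf{Keywords}: Large games, number of Nash equilibria, randomized strategies, entropy, equilibrium selection.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}\label{sec-intro}

A game with a continuum of players, or large game, stands in for games with many players. \citet{CWX} justify this substitution for randomized strategies. When finite-player games converge to a large game, every limit of their equilibrium action distributions is induced by a Nash equilibrium of the large game. They also propose to select those equilibria of the large game that arise as limits.

Their theorem leaves two questions open. The first concerns individual behavior. In a large game, an equilibrium action distribution can be divided among identical players in any way. All may use the same lottery, none may randomize, or they may use a continuum of different lotteries. Which of these equilibria are limits of exact equilibria of the finite games?

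The second question concerns multiplicity. How many finite-player equilibria stand behind a given limit, and what do most of them look like? The equilibrium set of the large game is a poor guide. In Example~\ref{ex-invest}, a large game with three equilibrium action distributions has three equilibria with $n$ players. Reversing the sign of the payoffs makes the equilibrium distribution unique, and gives the $n$-player game about $3^n$ equilibria.

We answer both questions for generic $C^1$ games with finitely many actions and types. The finite games have equally weighted players, and one payoff function for each type, converging in $C^1$. The answers come from one observation. Two players of the same type face the same opponents, except that each faces the other. Let $J$ be the Jacobian of their payoffs at the limit equilibrium. After payoffs are multiplied by $n$, a player who uses the strategy $x$ faces approximately the payoff vector
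\[
v-Jx,
\]
where $v$ is common to her type. We call this the \emph{self-impact game}. Theorem~\ref{thm-main} shows that the limits are exactly the strategy distributions that have an equilibrium as their mean and are carried, type by type, by the equilibria of one self-impact game. It also gives the exponential growth rate of the number of equilibria near each limit. We count equilibria by their supports. The rates are unchanged if we count the equilibria themselves, provided that they are finitely many, which holds for a residual set of replicated games.

Several consequences follow in this class of games. Each aggregate equilibrium is approached either by exactly one Nash equilibrium or by exponentially many. Pure strategy equilibria form at most an exponentially small share of them, unless every type concentrates on one action. Counting also yields a selection: an equilibrium of the finite game drawn uniformly at random concentrates on the entropy maximizers. These can be dynamically unstable.

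The proof has two main difficulties. First, the entropy is often maximized where equilibria of the self-impact game collide. There, arbitrarily small nonlinear terms could in principle allow new combinations of supports and change the growth rate. We exclude this with a theorem of \citet{Whiteley} on incidences between points and generic hyperplanes. Second, players are indivisible, so exact equilibrium imposes integer constraints that vary with $n$. We remove them by moving $v$ until the supports in use connect all actions, at an arbitrarily small cost in entropy. This is why the growth rate exists along the full sequence.

Section~\ref{sec-model} sets out the models and Section~\ref{sec-main} states the main theorem. Section~\ref{sec-ext} extends it, and Section~\ref{sec-app} applies it to equilibrium selection. Section~\ref{sec-lit} discusses earlier work. All proofs are in Section~\ref{sec-appendix}.

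\section{Basic models}\label{sec-model}

Let $A$ be a finite set of actions. For a nonempty $S\subseteq A$, let $\Delta(S)\subset\bR^A$ be the set of probability vectors that vanish outside $S$. Let $V_S$ be the space of vectors that vanish outside $S$ and sum to zero, and let $P_S$ be the orthogonal projection onto $V_S$. Thus $P_Sp=0$ means that $p$ is constant on $S$. We write $e_a$ for a unit vector, $\one_S$ for the indicator vector of $S$, and $\one$ for a vector of ones. The entropy of a probability vector $\pi$ is $H(\pi)=-\sum_k\pi_k\log\pi_k$.

\subsection{Large games}

In a \emph{large game} $G$, an atomless probability space of players is divided into finitely many types $t\in T$, with masses $m_t>0$. Type $t$ has a nonempty feasible set $A_t\subseteq A$ and a $C^1$ payoff function $u_t\colon\Delta(A)\to\bR^A$. The number $u_t(\sigma)_a$ is the payoff of action $a$ when the societal summary is $\sigma$. We extend $u_t$ to a $C^1$ map on $\bR^A$ and write $Du_t$ for its Jacobian matrix. The results do not depend on the extension.

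A randomized strategy profile assigns, measurably, an element of $\Delta(A_t)$ to each player of type $t$. Its \emph{strategy distribution} is $\rho=(\rho_t)_{t\in T}$, where $\rho_t$ is the distribution of these elements within type $t$. We metrize weak convergence on the compact space of strategy distributions. The \emph{mean} of $\rho$ is $\tau=(\tau_t)$, where $\tau_t=\int x\,\rho_t(dx)$. The societal summary is $s(\tau)=\sum_tm_t\tau_t$.

\begin{defn}\label{def-reg}
A tuple $\tau\in\prod_t\Delta(A_t)$ is an \emph{aggregate equilibrium} if, for each $t$, every action in $B_t=\supp\tau_t$ maximizes $u_t(s(\tau))$ over $A_t$. It is \emph{regular} if there are no other maximizers and the linear map
\[
\Lambda\colon (h_t)_t\longmapsto\Bigl(P_{B_t}Du_t(s(\tau))\sum_{t'}m_{t'}h_{t'}\Bigr)_t
\]
is invertible on $\prod_tV_{B_t}$. We write $J_t$ for the $B_t\times B_t$ block of $Du_t(s(\tau))$.
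\end{defn}

A profile is a Nash equilibrium of $G$ exactly when its mean is an aggregate equilibrium. The large game puts no other restriction on $\rho$.

\subsection{Finite-player games}

\begin{defn}
An \emph{approximating sequence} for $G$ is a sequence of games $G^n$ with $n$ players, each of weight $1/n$. Of these, $n_t$ have type $t$, with feasible set $A_t$ and payoff function $u^n_t$. We require that $n_t/n\to m_t$ and that $u_t^n\to u_t$ in $C^1(\Delta(A))$.
\end{defn}

The leading case is $u_t^n=u_t$, which we call \emph{replication}. Given a profile $g=(g_1,\dots,g_n)$, a player $i$ of type $t$ obtains from action $a$ the payoff
\[
z_i(g)_a=\bE\,u^n_t\Bigl(\frac1n\Bigl(e_a+\sum_{j\ne i}e_{a_j}\Bigr)\Bigr)_a ,
\]
where the actions $a_j$ are independent with distributions $g_j$. The profile is a \emph{Nash equilibrium} if each $g_i$ is supported on the feasible maximizers of $z_i(g)$. Its strategy distribution consists of the empirical distributions of the $g_i$ within the types. Its societal summary is $s(g)=\frac1n\sum_ig_i$, and its \emph{support profile} is $(\supp g_1,\dots,\supp g_n)$.

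For a set $O$ of strategy distributions, let $N^n(O)$ be the number of support profiles of Nash equilibria of $G^n$ whose strategy distribution lies in $O$. Let $N^n$ be the number without this restriction. These counts are finite even if $G^n$ has a continuum of equilibria.

\section{Main results}\label{sec-main}

\subsection{Motivating examples}

The first example compares a linear case of the investment game of \citet{CWX} with its negative.

\begin{exam}\label{ex-invest}
There is one type, $A=\{a,b\}$, and $n\ge2$. Put $y_i=g_i(b)-g_i(a)$.

If $u(\sigma)=\sigma$, player $i$'s gain from choosing $b$ over $a$ is $\frac1n\sum_{j\ne i}y_j$. If $y_i>y_j$ in an equilibrium, this gain is nonnegative for $i$ and nonpositive for $j$, which gives $y_j\ge y_i$. So all players use the same strategy, and $G^n$ has exactly three equilibria.

If $u(\sigma)=-\sigma$, the only aggregate equilibrium is $(\frac12,\frac12)$. Divide the players into $k_a$ who choose $a$, $k_b$ who choose $b$, and $k$ who randomize with $y_i=(k_a-k_b)/(k-1)$. Whenever $|k_a-k_b|<k-1$, the last group is indifferent and the others strictly prefer their actions. So $(1-o(1))3^n$ of the $3^n$ support profiles carry a Nash equilibrium. In most of them about a third of the players randomize.
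\end{exam}

Both kinds of behavior can occur in one game.

\begin{exam}\label{ex-saddle}
There is one type. Activities $a$ and $c$ harm each other, and $b$ is an outside option:
\[
u(\sigma)_a=1-3\sigma_c,\qquad u(\sigma)_b=0,\qquad u(\sigma)_c=1-3\sigma_a .
\]
The aggregate equilibria are $e_a$, $e_c$ and $(\frac13,\frac13,\frac13)$, and all are regular. The first two are strict. The third is a saddle of the replicator dynamics. We will see that in every generic game near this one, all but two of the exponentially many equilibria of $G^n$ lie near the saddle.
\end{exam}

\subsection{The self-impact game}

Let $B$ be a finite set and $J$ a $B\times B$ matrix. For $v\in\bR^B$, the equilibrium set of the self-impact game is
\[
E_J(v)=\{x\in\Delta(B):\text{ every action in }\supp x\text{ maximizes }v-Jx\}.
\]
For nonempty $S\subseteq B$, let $J_S$ be the map $h\mapsto P_SJh$ on $V_S$. If $S$ is a singleton, we set $\det J_S=1$.

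Suppose that every $J_S$ is invertible. Then there is a unique vector $x_S(v)$ that vanishes outside $S$, sums to one, and makes $v-Jx_S(v)$ constant on $S$. Call this constant $\mu_S(v)$, and define the affine functions
\[
\ell_{S,a}(v)=\begin{cases}x_S(v)_a,&a\in S,\\ \mu_S(v)-(v-Jx_S(v))_a,&a\in B\setminus S.\end{cases}
\]
These are the probabilities of the actions in $S$ and the losses from the other actions. The set $E_J(v)$ consists of those $x_S(v)$ for which $\ell_{S,a}(v)\ge0$ for all $a$.

\begin{defn}\label{def-state}
A family $\cS$ of nonempty subsets of $B$ is \emph{compatible} if there is a point at which all the functions $\ell_{S,a}$, for $S\in\cS$ and $a\in B$, are strictly positive. A \emph{state} for $J$ is a triple $(\cS,\pi,v)$ in which $\cS$ is compatible, $\pi$ is a probability vector on $\cS$, and these functions are nonnegative at $v$. Its \emph{distribution}, \emph{mean} and \emph{entropy} are
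\[
\sum_{S\in\cS}\pi_S\,\delta_{x_S(v)},\qquad\sum_{S\in\cS}\pi_S\,x_S(v),\qquad H(\pi).
\]
\end{defn}

If the mean of $\rho$ is an aggregate equilibrium, with matrices $J_t$, put
\begin{equation}\label{eq-H}
\cH(\rho)=\sum_tm_t\max\{H(\pi):(\cS,\pi,v)\text{ is a state for }J_t\text{ with distribution }\rho_t\},
\end{equation}
where $\max\emptyset=-\infty$. For all other $\rho$, put $\cH(\rho)=-\infty$. The maximum in \eqref{eq-H} can exceed the Shannon entropy of $\rho_t$, because several supports can have the same limit strategy.

\subsection{The limit set and the entropy formula}

We exclude a closed Lebesgue-null set of \emph{degenerate} pairs $(J,x)$, where $x\in\Delta(B)$ has full support. This set is specified in Subsection~\ref{subsec-local}. It contains the pairs for which some $J_S$ is singular, and for two actions it contains no others. We call $G$ \emph{generic} if each aggregate equilibrium $\tau$ is regular and none of its pairs $(J_t,\tau_t)$ is degenerate. A generic game has finitely many aggregate equilibria.

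\begin{prop}\label{prop-generic}
Fix the masses and feasible sets. The generic games form an open dense set in the $C^1$ topology. For any payoffs $(u_t)$, adding affine functions to the $u_t$ gives a generic game for almost every choice of their coefficients.
\end{prop}

For an aggregate equilibrium $\tau$, fix a small closed ball around it that contains no other. We say that a Nash equilibrium of $G^n$ is \emph{near $\tau$} if its mean is in this ball, and we write $N^n(\tau)$ for the number of support profiles of such equilibria.

\begin{thm}\label{thm-main}
Let $G$ be a generic large game and $\{G^n\}$ any approximating sequence.
\begin{itemize}
\item[(i)] The set of strategy distributions of the Nash equilibria of $G^n$ converges in the Hausdorff metric to $\cD=\{\rho:\cH(\rho)\ge0\}$. A distribution $\rho$ belongs to $\cD$ if and only if its mean is an aggregate equilibrium and, for each $t$, there is a vector $v_t$ with $\rho_t(E_{J_t}(v_t))=1$.
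\item[(ii)] The function $\cH$ is upper semicontinuous. For every open set $O$ and closed set $C$,
\[
\liminf_{n\to\infty}\frac1n\log N^n(O)\ge\sup_O\cH,\qquad
\limsup_{n\to\infty}\frac1n\log N^n(C)\le\max_C\cH .
\]
\item[(iii)] For every aggregate equilibrium $\tau$, the sequence $\frac1n\log N^n(\tau)$ converges to
\[
\cH^*(\tau)=\sum_tm_t\max\{H(\pi):(\cS,\pi,v)\text{ is a state for }J_t\text{ with mean }\tau_t\}\ \ge0 .
\]
Consequently $\frac1n\log N^n\to\max_\tau\cH^*(\tau)$.
\end{itemize}
\end{thm}

Part (i) is a closed graph theorem for individual strategies, together with its converse. It implies that in any limit, type $t$ uses at most $2^{|B_t|}-1$ different strategies. All three parts depend only on the aggregate equilibria and the first derivatives of the payoffs there. In particular, they do not depend on the speed at which $u^n_t$ and $n_t/n$ converge.

The theorem does not cover unequal weights or payoff differences within a type. It also leaves out nongeneric games, such as zero-sum Rock-Scissors-Paper.

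\section{Extensions}\label{sec-ext}

\subsection{From support profiles to equilibria}

\begin{prop}\label{prop-finite}
\leavevmode
\begin{itemize}
\item[(i)] In the setting of Theorem~\ref{thm-main}, suppose that $G^n$ has finitely many Nash equilibria for all large $n$. Then the number of equilibria with any one support profile is bounded by a polynomial in $n$. Hence the theorem also holds when $N^n$ counts the equilibria themselves.
\item[(ii)] For a residual set of $C^1$ payoffs, $G$ is generic and its replications have finitely many Nash equilibria for all large $n$.
\end{itemize}
\end{prop}

\subsection{One equilibrium or exponentially many}

Zero entropy would by itself allow any subexponential growth. In fact it forces uniqueness.

\begin{thm}\label{thm-dich}
Let $G$ be generic, $\{G^n\}$ an approximating sequence, and $\tau$ an aggregate equilibrium.
\begin{itemize}
\item[(i)] If $\cH^*(\tau)=0$, then for all large $n$ the game $G^n$ has exactly one Nash equilibrium near $\tau$. In it, players of the same type use the same strategy.
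\item[(ii)] If $\det(J_t)_S>0$ for all $t$ and all nonempty $S\subseteq B_t$, then $\cH^*(\tau)=0$. If $E_{J_t}(J_t\tau_t)\neq\{\tau_t\}$ for some $t$, then $\cH^*(\tau)>0$. The latter condition holds whenever $\det(J_t)_{B_t}<0$.
\item[(iii)] If $|B_t|\ge2$ for some $t$, there is $c>0$ such that, for all large $n$, the number of pure strategy Nash equilibria near $\tau$ is at most $e^{-cn}N^n(\tau)$.
\end{itemize}
\end{thm}

The first condition in (ii) holds when each $J_t$ is positive definite on $V_{B_t}$, as in pure coordination games. The last condition has a topological form when there is one type. The index of $\tau$ is then $\sign\det(-J_B)$, where $B=\supp\tau$. So $\tau$ is approached by exponentially many equilibria if it has index $+1$ and uses an even number of actions, or has index $-1$ and uses an odd number.

\section{An application: equilibrium selection by counting}\label{sec-app}

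In a generic game every aggregate equilibrium is a limit of finite-player equilibria, by Theorem~\ref{thm-main}(iii). The criterion of \citet{CWX} therefore restricts individual strategies but eliminates no aggregate outcome. Counting can distinguish among aggregate outcomes.

\begin{cro}\label{cor-select}
Let $G$ be generic, and let $\{G^n\}$ be an approximating sequence with finitely many Nash equilibria for all large $n$. Draw an equilibrium of $G^n$ uniformly at random. For every open set $O$ containing the maximizers of $\cH$, the probability that its strategy distribution lies outside $O$ is at most $e^{-cn}$, for some $c>0$ and all large $n$.
\end{cro}

With two actions the selection is explicit.

\begin{cro}\label{cor-two}
Let there be one type with feasible set $A=\{a,b\}$. Let $D(q)$ be the payoff of $b$ minus that of $a$ when a fraction $q$ chooses $b$. Suppose that $D(0)D(1)\ne0$ and that $D'\neq0$ at every zero of $D$. Then $G$ is generic. The entropy $\cH^*$ vanishes at the pure aggregate equilibria and at zeros with $D'>0$. At a zero $q$ with $D'(q)<0$,
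\[
\cH^*=H\Bigl(r,\frac{1-r}2,\frac{1-r}2\Bigr),\qquad r=\min\Bigl\{q,\,1-q,\,\frac13\Bigr\}.
\]
\end{cro}

Thus counting favors the stable interior equilibria closest to the interval $[\frac13,\frac23]$. Inside this interval, the maximizing state has a third of the players on each pure action and a third choosing $b$ with probability $3q-1$. Outside it, the maximizing strategy distribution is carried by pure strategies, although exactly pure equilibria remain exponentially rare.

The link with stability fails for three actions. At the saddle of Example~\ref{ex-saddle}, $h^{\top}Jh'=-3(h_ah'_c+h_ch'_a)$ on $V_A$, so $\det J_A<0$. This sign and the three regular equilibria persist in nearby games, and Theorem~\ref{thm-dich} gives the assertion made in the example. Corollary~\ref{cor-select} describes where most equilibria are, which need not be where a learning process goes.

Finally, uniqueness in the large game is consistent with the largest possible count.

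\begin{cro}\label{cor-max}
Let there be one type with feasible set $A$, and let $u$ be sufficiently $C^1$-close to $\sigma\mapsto-\sigma$. Then $G$ has a unique aggregate equilibrium, and every approximating sequence satisfies
\[
N^n=(1-o(1))\,(2^{|A|}-1)^n .
\]
That is, almost every assignment of supports to the players carries a Nash equilibrium.
\end{cro}

\section{Related literature}\label{sec-lit}

Closed graph theorems for large games go back to \citet{Green} and \citet{Housman}; see also \citet{KRSY} and \citet{QY}. \citet{CWX} treat randomized strategies and raise the selection question. Their model is much more general than ours, and their theorem is stated for societal summaries.

In the converse direction, \citet{CWX2} turn symmetric equilibria of a large game into approximate equilibria of finite games. \citet{CP20,CP21} prove generic existence and asymptotic implementation results for exact pure equilibria. Their genericity ranges over distributions of payoff functions, whereas we keep the number of types fixed. \citet{NST} study which mean field equilibria are limits of $n$-player equilibria in a stopping game with independent signals, and they compute expected numbers of equilibria. \citet{BC} refine nonatomic equilibria by letting each player believe that she has a small impact. The self-impact game rests on the same economic effect, which here is derived from the finite games.

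The two-action picture has known antecedents. Equilibria with two pure groups and one randomizing group appear in \citet{PR}, and in the analysis of the minority game by \citet{KV}. The second half of Example~\ref{ex-invest} is of this kind. \citet{Cabral} relates asymmetric pure equilibria to symmetric mixed ones in games with many players. \citet{Hefti} rules out asymmetric equilibria by comparing two players while holding the others fixed, a device that we also use.

Equilibria of games with random payoffs have been counted by \citet{BW} and \citet{McLennan}, among others. \citet{LR} prove large deviation principles for equilibria of large games with randomly drawn types. Our games are deterministic, and the entropy comes from the assignment of roles to identical players. To our knowledge, the limit set and the entropy formula of Theorem~\ref{thm-main} have not been obtained before.

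The geometric input, Lemma~\ref{lem-whiteley}, is a consequence of the theorem of \citet{Whiteley}. \citet{Ath} proves a closely related statement for discriminantal arrangements.

\section{Appendix}\label{sec-appendix}

We use standard facts about semialgebraic sets from \citet{BCR}. In particular, such a set either has nonempty interior or has a Lebesgue-null closure. In estimates, $C$ denotes a constant that may change from line to line.

\subsection{Lemmas on the self-impact game}\label{subsec-local}

Fix $B$, and suppose that every $J_S$ is invertible. The linear part of $x_S$ is $R_S=J_S^{-1}P_S$. Adding a multiple of $\one$ to $v$ changes neither $x_S$ nor $\ell_{S,a}$. The function $\ell_{S,a}$ is nonconstant unless $S=\{a\}$, in which case it equals $1$. Every family $\{S\}$ with one member is compatible: take $x\in\Delta(B)$ with support $S$ and $v=Jx+\one_S$.

For a compatible family $\cS$, let $Q_\cS$ be the polyhedron on which all $\ell_{S,a}$ with $S\in\cS$ are nonnegative. Its image under $v\mapsto(x_S(v))_{S\in\cS}$ is a bounded polyhedron, and so is compact.

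A \emph{list} of a state is any arrangement of the vectors $\pi_Sx_S(v)$, padded with zero vectors, in $2^{|B|}-1$ positions. The lists of all states for $J$ form a compact set. The distribution, mean and entropy of a state are continuous functions of its list.

A state is \emph{strict} if $\pi_S>0$ and $\ell_{S,a}(v)>0$ for all $S\in\cS$ and $a\in B$. It is \emph{good} if it is strict and $\sum_S\pi_SR_S$ is invertible on $V_B$. A set $\cC$ of pairs $(S,a)$ is a \emph{circuit} if the gradients of the corresponding $\ell_{S,a}$ are linearly dependent, and those of every proper subset are independent.

Consider the following conditions on $(J,x)$, where $x\in\Delta(B)$ has full support.
\begin{itemize}
\item[(N1)] Every $J_S$ is invertible.
\item[(N2)] The functions $\ell_{S,b}$ with $b\notin S$ are pairwise distinct.
\item[(N3)] If the hypergraph $(B,\cS)$ is connected, then $\sum_{S\in\cS}R_S$ is invertible on $V_B$.
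\item[(N4)] If all the functions of a circuit $\cC$ vanish at $v$, then the points $x_S(v)$, for $S$ occurring in $\cC$, coincide.
\item[(N5)] No $\ell_{S,a}$ vanishes at $Jx$.
\item[(N6)] Every list of a state with mean $x$ is a limit of lists of good states with mean $x$.
\end{itemize}
A pair is \emph{nondegenerate} if it lies in the interior of the set where (N1)--(N6) hold. Changing the extension of $u_t$ replaces $J_t$ by a matrix $J_t+w\one^{\top}$. This only translates $v$ by $w$, and affects none of the conditions.

To establish (N4) we use the following result.

\medskip
\noindent\textbf{Theorem} \citep{Whiteley}. \emph{Let $\cI\subseteq\{1,\dots,p\}\times\{1,\dots,l\}$. For all $(\varphi_1,\dots,\varphi_p)\in(\bR^k)^p$ outside a proper algebraic subset, the equations
\begin{equation}\label{eq-inc}
\varphi_i\cdot y^j=c_i,\qquad(i,j)\in\cI,
\end{equation}
in the unknowns $y^j\in\bR^k$ and $c_i\in\bR$, are linearly independent if and only if every nonempty $\cI'\subseteq\cI$ satisfies $|\cI'|\le p'+kl'-k$. Here $p'$ and $l'$ are the numbers of indices $i$ and $j$ that occur in $\cI'$.}

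\medskip
This is the independence criterion for liftings of generic pictures, written in homogeneous coordinates.

\begin{lem}\label{lem-whiteley}
Fix $p,l,k$. For $(\varphi_i)$ outside a proper algebraic subset, every system \eqref{eq-inc} that has a solution with pairwise distinct $y^1,\dots,y^l$ is linearly independent.
\end{lem}

\begin{proof}
Exclude the exceptional sets of the finitely many possible $\cI$. Suppose that the system has a minimal dependent subsystem $\cI'$. Its proper subsets satisfy Whiteley's inequality, so $\cI'$ violates it. Its rank $|\cI'|-1$ is therefore at least $p'+kl'-k$. Its solution space, in the $p'+kl'$ unknowns that occur, has dimension at most $k$. The solutions in which all points are equal already form a space of dimension $k$. So the points that occur in $\cI'$ coincide in every solution, and $l'=1$. But then each equation has its own unknown $c_i$, and $\cI'$ is independent.
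\end{proof}

\begin{lem}\label{lem-N14}
Conditions (N1)--(N4) hold for all $J$ outside a semialgebraic set with empty interior.
\end{lem}

\begin{proof}
For the identity matrix, $R_S=P_S$, and $\ell_{S,b}(v)=(\sum_{a\in S}v_a-1)/|S|-v_b$ for $b\notin S$. For a connected hypergraph the spaces $V_S$ span $V_B$, so $\sum_SP_S$ is positive definite there. Thus (N1)--(N3) hold for the identity, and they fail only within a proper algebraic set. The rest of the proof concerns (N4).

\medskip
\noindent\textbf{Step 1.} Suppose that $\ell_{S,a}(v)=0$. Let $\eta$ be the gradient of $\ell_{S,a}$, and put $x=x_S(v)$, $\mu=\mu_S(v)$ and $F=v\one^{\top}-J$. We claim that
\begin{equation}\label{eq-eta}
\eta^{\top}\one=0,\qquad \eta_b\ne0\Rightarrow(Fx)_b=\mu,\qquad(\eta^{\top}F)_b\ne0\Rightarrow x_b=0 .
\end{equation}
The first assertion is invariance under adding constants to $v$. The second holds because $\ell_{S,a}$ depends only on the coordinates in $S\cup\{a\}$, where $Fx=v-Jx$ equals $\mu$.

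For the third, note that $x$ vanishes outside $S\setminus\{a\}$. If $x_b\ne0$, then $h=e_b-x\in V_{S\setminus\{a\}}$. Adding $Jh$ to $v$ adds $h$ to $x_S(v)$ and leaves $v-Jx_S(v)$ unchanged. So it leaves $\ell_{S,a}$ unchanged, and $\eta^{\top}Jh=0$. Hence $\eta^{\top}Fe_b=\eta^{\top}Fx-\eta^{\top}Jh=0$.

\medskip
\noindent\textbf{Step 2.} Suppose that (N1) holds and that (N4) fails for $\cC$ and $v$. Let $x^1,\dots,x^l$, with $l\ge2$, be the distinct points $x_S(v)$ that occur. The value $\mu_j=\mu_S(v)$ is determined by $x^j$, since it is the value of $Fx^j$ on the support of $x^j$.

Group the terms of the linear relation among the gradients by these points. This gives vectors $\eta^j$ with $\sum_j\eta^j=0$. Each $\eta^j$ is nonzero by minimality, and satisfies \eqref{eq-eta} with $(x^j,\mu_j)$.

For small $\varepsilon>0$, put $M=\one\one^{\top}+\varepsilon F$ and $y^j=x^j/(1+\varepsilon\mu_j)$. The points $y^j$ are distinct. Consider the $2|B|$ hyperplanes $\{y_b=0\}$ and $\{(My)_b=1\}$ in $\bR^B$. The point $y^j$ lies on the first if $x^j_b=0$, and on the second if $(Fx^j)_b=\mu_j$. Give these two incidences the respective coefficients
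\[
-\bigl((\eta^j)^{\top}M\bigr)_b=-\varepsilon\bigl((\eta^j)^{\top}F\bigr)_b\qquad\text{and}\qquad\eta^j_b .
\]
By \eqref{eq-eta}, nonzero coefficients occur only on actual incidences. For each $j$ the weighted sum of the normals is zero. For each hyperplane the sum of the coefficients over $j$ is zero. So the system \eqref{eq-inc} of these incidences is dependent, and it has a solution with distinct points.

\medskip
\noindent\textbf{Step 3.} The matrices considered in Step 2 form a semialgebraic set. Suppose that it has interior. By semialgebraic selection, on some open set we can take $\cC$ fixed and $v=v(J)$ of class $C^1$. After division by $1+\varepsilon v_b(J)$, row $b$ of $M$ becomes
\[
\one^{\top}-\varepsilon\,\frac{e_b^{\top}J}{1+\varepsilon v_b(J)} .
\]
For a fixed small $\varepsilon>0$, the map $J\mapsto\operatorname{diag}(1+\varepsilon v_b(J))^{-1}J$ is a diffeomorphism near a given point, since it is $C^1$-close to the identity. So the rescaled matrices $M$ fill an open set.

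The conclusion of Step 2 is preserved by rescaling normals and by linear changes of coordinates. It therefore holds on an open set of $2|B|$-tuples of normals. As $l<2^{|B|}$, this contradicts Lemma~\ref{lem-whiteley}.
\end{proof}

The next lemma shows that small nonlinear terms create no new combinations of supports.

\begin{lem}\label{lem-stable}
Let $J$ satisfy (N1) and (N4). There is $\delta>0$ with the following property. Suppose that, for each $S$ in a family $\cS$, some $\xi_S\in E_J(v_S)$ has support $S$, and that
\[
|v_S-v_{S'}|\le\delta\,|\xi_S-\xi_{S'}|\qquad\text{for all }S,S'\in\cS .
\]
Then $\cS$ is compatible.
\end{lem}

\begin{proof}
We have $\xi_S=x_S(v_S)$ and $\ell_{S,a}(v_S)\ge0$. Suppose that $\cS$ is not compatible. By Motzkin's theorem of the alternative, there is a nonzero $\alpha\ge0$ such that $\sum\alpha_{S,a}\ell_{S,a}$ is a constant $c\le0$.

Decompose $\alpha$ into extreme rays of the cone $\{\alpha\ge0:\sum\alpha_{S,a}\nabla\ell_{S,a}=0\}$. One of them also has a nonpositive constant. So we may assume that $\alpha$ is extreme and sums to one. Its support $\cC$ is then a circuit. There are finitely many such $\alpha$, so the constants below depend only on $J$.

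Let $d\le2$ be the diameter of the set of $\xi_S$ with $S$ occurring in $\cC$. Let $v_0$ be one of the corresponding $v_S$. Then
\[
0\le\sum\alpha_{S,a}\ell_{S,a}(v_S)\le\sum\alpha_{S,a}\ell_{S,a}(v_0)+C\delta d=c+C\delta d .
\]
For small $\delta$ this forces $c=0$. It then gives $|\ell_{S,a}(v_0)|\le C\delta d$ for all $(S,a)\in\cC$.

Up to scale, $\alpha$ is the only relation among the gradients in $\cC$, and the affine functions satisfy it too. So they have a common zero, and the common zero $v^*$ nearest to $v_0$ satisfies $|v^*-v_0|\le C\delta d$. By (N4) the points $x_S(v^*)$ coincide. Each $\xi_S$ is within $C\delta d$ of this point, so $d\le C\delta d$.

For small $\delta$ we get $d=0$, so only one support $S$ occurs in $\cC$. But $\{S\}$ is compatible, which contradicts $c=0$.
\end{proof}

\begin{lem}\label{lem-slide}
Let $J$ satisfy (N1)--(N3). Every list of a state whose mean has full support is a limit of lists of good states.
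\end{lem}

\begin{proof}
Delete the supports of zero weight, and move $v$ slightly toward a point that witnesses compatibility. The state is now strict, and $\cS$ covers $B$. We show that if $(B,\cS)$ is disconnected, then a strict state with fewer components has an arbitrarily close list.

By (N2), we may perturb $v$ so that the numbers $\ell_{S,b}(v)$, $b\notin S$, are distinct. Let $K\subsetneq B$ be a component. Adding $r\one_K$ to $v$, with $r\ge0$, leaves every $x_S$ with $S\in\cS$ unchanged. It lowers $\ell_{S,b}$ by $r$ when $S\cap K=\emptyset$ and $b\in K$, and it lowers no other function of the family. Increase $r$ until the first of these functions vanishes. At the resulting point $v^*$, exactly one function $\ell_{S,b}$ of the family is zero.

Put $S^+=S\cup\{b\}$. This set meets two components, so it is not in $\cS$. The nonconstant affine functions $\ell_{S,b}$ and $\ell_{S^+,b}$ have the same zero set, namely the set where $x_S=x_{S^+}$. Hence $\ell_{S^+,b}=\kappa\,\ell_{S,b}$ with $\kappa\ne0$. For $a\ne b$ we have $\ell_{S^+,a}(v^*)=\ell_{S,a}(v^*)>0$.

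If $\kappa<0$, increase $r$ a little more and replace $S$ by $S^+$, with the same weight. If $\kappa>0$, decrease $r$ a little and move a small weight from $S$ to $S^+$, using an empty position of the list. In both cases the new state is strict, its list is as close as we wish, and two components have merged.

After finitely many steps $(B,\cS)$ is connected. By (N3), the determinant of $\sum_S\pi_SR_S$ on $V_B$ is a nonzero homogeneous polynomial in $\pi$. A small change of $\pi$ therefore makes the state good.
\end{proof}

\begin{lem}\label{lem-null}
The degenerate pairs form a closed null set.
\end{lem}

\begin{proof}
All six conditions are semialgebraic, so it suffices to show that they hold almost everywhere. Lemma~\ref{lem-N14} covers (N1)--(N4). Under (N1), the map $x\mapsto P_BJx$ is an affine bijection from the affine hull of $\Delta(B)$ to $V_B$. So (N5) fails only for $x$ in finitely many hyperplanes.

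Let $Z$ be the set of triples $(J,x,y)$ in which $J$ satisfies (N1)--(N3), $x$ has full support, and $y$ is a list of a good state with mean $x$. This set is semialgebraic. For such $J$ and $x$, Lemma~\ref{lem-slide} shows that every list of a state with mean $x$ lies in the fiber of the closure $\overline Z$ over $(J,x)$.

Apply Hardt's triviality theorem \citep[Theorem 9.3.2]{BCR}. Apart from a null set, the space of pairs $(J,x)$ is a finite union of open sets $U$, over each of which $(\overline Z,Z)$ is fiberwise homeomorphic to a product $(U\times Y,U\times Y')$. Since $Z$ is dense in $\overline Z$, the set $Y'$ is dense in $Y$. So each fiber of $Z$ over $U$ is dense in the corresponding fiber of $\overline Z$. This gives (N6) almost everywhere.
\end{proof}

\subsection{Proof of the main theorem}

\subsubsection{Lemmas on the finite games}

\begin{lem}\label{lem-payoff}
The following estimates hold uniformly over profiles $g$ of $G^n$ and players $i$ of type $t$.
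\begin{itemize}
\item[(i)] $z_i(g)=u_t(s(g))+o(1)$.
\item[(ii)] If a player $j\ne i$ changes her strategy by $h$, then $nz_i$ changes by $Du_t(s(g))h+o(1)|h|$.
\item[(iii)] If $j$ also has type $t$, then $n(z_j(g)-z_i(g))=Du_t(s(g))(g_i-g_j)+o(1)|g_i-g_j|$.
\end{itemize}
\end{lem}

\begin{proof}
Let $W=\sum_{k\ne i,j}e_{a_k}$. By independence, $\bE|W/n-s(g)|^2\le C/n$. Together with uniform convergence of $u^n_t$ and uniform continuity of $u_t$, this gives (i).

If $j$ switches from action $b'$ to action $b$, then $nz_i(g)_a$ changes by
\[
\bE\int_0^1\Bigl[Du^n_t\Bigl(\frac{W+e_a+re_b+(1-r)e_{b'}}n\Bigr)(e_b-e_{b'})\Bigr]_a\,dr .
\]
The same reasoning, applied to the derivatives, shows that this is $[Du_t(s(g))(e_b-e_{b'})]_a+o(1)$. Part (ii) follows because $z_i$ is affine in $g_j$. Finally, $z_j(g)$ is the value of $z_i$ after $j$'s strategy is replaced by $g_i$. So (iii) follows from (ii).
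\end{proof}

\begin{lem}\label{lem-structure}
Let $G$ be generic. Let $g^n$ be Nash equilibria of $G^n$, along a subsequence, whose means converge to $\tau$. Then $\tau$ is an aggregate equilibrium, and the following hold for each $t$ and all large $n$.
\begin{itemize}
\item[(i)] Players of type $t$ use only actions in $B_t$. Those with the same support use the same strategy.
\item[(ii)] The family $\cS^n_t$ of their supports is compatible for $J_t$.
\item[(iii)] There is $v^n_t\in Q_{\cS^n_t}$ such that the strategy with support $S$ is $x_S(v_t^n)+o(1)$.
\end{itemize}
\end{lem}

\begin{proof}
By Lemma~\ref{lem-payoff}(i), for large $n$ no player of type $t$ uses an action that is suboptimal against $s(\tau)$. So $\tau$ is an aggregate equilibrium, and by regularity only actions in $B_t$ are used.

Restrict payoff vectors to $B_t$, and put $v_i=nz_i(g^n)+J_tg^n_i$ for players $i$ of type $t$. The equilibrium condition gives $g^n_i\in E_{J_t}(v_i)$. By Lemma~\ref{lem-payoff}(iii), there are $\delta_n\to0$ with
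\[
|v_i-v_j|\le\delta_n|g^n_i-g^n_j|
\]
for all $i,j$ of type $t$. If $i$ and $j$ have the same support $S$, then
\[
|g^n_i-g^n_j|=|R_S(v_i-v_j)|\le C\delta_n|g^n_i-g^n_j| .
\]
This proves (i), and Lemma~\ref{lem-stable} gives (ii).

Each $v_i$ violates the inequalities that define the nonempty polyhedron $Q_{\cS^n_t}$ by at most $C\delta_n$. The distance from a point to a nonempty polyhedron is at most a constant times the largest violation \citep{Hoffman}. There are finitely many families, so (iii) follows.
\end{proof}

\begin{lem}\label{lem-exist}
Let $\tau$ be a regular aggregate equilibrium at which every $J_t$ satisfies (N1). For each $t$, let $(\cS_t,\pi_t,v_t)$ be a good state for $J_t$ with mean $\tau_t$. Let $k^n_{t,S}$, $S\in\cS_t$, be integers with sum $n_t$ and with $k^n_{t,S}/n_t\to\pi_{t,S}$. Then, for all large $n$, the game $G^n$ has a Nash equilibrium in which $k^n_{t,S}$ players of type $t$ use a strategy $\xi^n_{t,S}$ with support $S$, and $\xi^n_{t,S}\to x_S(v_t)$.
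\end{lem}

\begin{proof}
Divide the players into classes of the given sizes. The unknowns are a strategy $\xi_{t,S}\in\Delta(S)$ for each class and a vector $w_t\in V_{B_t}$ for each type. We work in a small neighborhood of the base point
\[
\xi_{t,S}=x_S(v_t),\qquad w_t=P_{B_t}(v_t-J_t\tau_t).
\]
Let $z_{t,S}$ be the payoff vector of a member of class $(t,S)$, restricted to $B_t$. Put
\[
\bar z_t=\sum_S\pi_{t,S}z_{t,S},\qquad\sigma_t=\sum_S\pi_{t,S}\xi_{t,S},\qquad\sigma=\sum_tm_t\sigma_t .
\]
Consider the following system, which has as many equations as unknowns:
\begin{equation}\label{eq-finite}
P_{B_t}\bar z_t-\frac{w_t}n=0,\qquad P_S\bigl[w_t+n(z_{t,S}-\bar z_t)\bigr]=0 .
\end{equation}
By Lemma~\ref{lem-payoff}, its left sides converge uniformly to those of
\begin{equation}\label{eq-limit}
P_{B_t}u_t(\sigma)=0,\qquad P_S\bigl[w_t+Du_t(\sigma)(\sigma_t-\xi_{t,S})\bigr]=0 .
\end{equation}

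By regularity and the inverse function theorem, the first group of equations in \eqref{eq-limit} forces $\sigma_t=\tau_t$ for all $t$. The second then says that $\xi_{t,S}=x_S(w_t+J_t\tau_t)$. Since $\sum_S\pi_{t,S}R_S$ is invertible, the condition $\sigma_t=\tau_t$ determines $w_t$. So the base point is the only zero in the neighborhood.

Deform $Du_t(\sigma)(\sigma_t-\xi_{t,S})$ linearly into $J_t(\tau_t-\xi_{t,S})$. The two expressions agree on $B_t$ whenever the first group of equations holds, so the zero set does not change. The resulting map is $C^1$. A vector $(\dot\xi,\dot w)$ in the kernel of its derivative at the base point has $\dot\sigma_t=0$ for all $t$, because $\Lambda$ is invertible. It also has $\dot\xi_{t,S}=R_S\dot w_t$. Hence $\sum_S\pi_{t,S}R_S\dot w_t=0$, and the vector is zero.

The local degree of \eqref{eq-limit} is therefore $\pm1$. By uniform convergence, \eqref{eq-finite} has solutions for all large $n$ that converge to the base point.

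At these solutions $z_{t,S}$ is constant on $S$. Up to a multiple of $\one$, the vector $nz_{t,S}$ converges to $v_t-J_tx_S(v_t)$. Since the state is strict, actions in $B_t\setminus S$ are strictly worse for large $n$. Actions in $A_t\setminus B_t$ are strictly worse by regularity and Lemma~\ref{lem-payoff}(i). So the profile is a Nash equilibrium.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm-main}}

There are finitely many aggregate equilibria, and the lists for each $J_t$ form a compact set. So the maxima in the theorem are attained, $\cH$ is upper semicontinuous, and $\cD$ is compact.

\medskip
\noindent\textbf{Step 1: the lower bound.} Let $\rho\in O$ have $\cH(\rho)\ge0$ and mean $\tau$, and let $\varepsilon>0$. Apply (N6) to states that attain the maxima in \eqref{eq-H}. We obtain good states $(\cS_t,\pi_t,v_t)$ with means $\tau_t$, whose distributions form a point of $O$, and with $\sum_tm_tH(\pi_t)>\cH(\rho)-\varepsilon$.

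For all large $n$, Lemma~\ref{lem-exist} gives an equilibrium with strategy distribution in $O$. Permuting the players within types and using Stirling's formula, we get
\[
N^n(O)\ge\prod_t\frac{n_t!}{\prod_Sk^n_{t,S}!}=\exp\Bigl(n\sum_tm_tH(\pi_t)+o(n)\Bigr).
\]

\noindent\textbf{Step 2: the upper bound.} We may assume that $N^n(C)>0$ along a subsequence that attains the upper limit. For a profile, let $\pi^n_t$ be the vector of frequencies of the supports within type $t$. There are polynomially many possible tuples $(\pi^n_t)_t$, and each belongs to at most $\exp(\sum_tn_tH(\pi^n_t))$ support profiles. So we can choose equilibria $g^n$, with strategy distributions $\rho^n\in C$, such that
\[
\frac1n\log N^n(C)\le\sum_tm_tH(\pi^n_t)+o(1).
\]
Pass to a subsequence along which $\rho^n\to\rho\in C$. By Lemma~\ref{lem-structure}, the mean of $\rho$ is an aggregate equilibrium, and $(\cS^n_t,\pi^n_t,v^n_t)$ are states whose distributions converge to $\rho_t$. Along a further subsequence their lists converge to the list of a state with distribution $\rho_t$. Hence the right side has a limit of at most $\cH(\rho)$. This proves (ii).

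\medskip
\noindent\textbf{Step 3: the remaining assertions.} By (ii), every open set that meets $\cD$ contains an equilibrium strategy distribution for all large $n$. A closed set disjoint from $\cD$ contains none for large $n$, because $\cH=-\infty$ there. Since $\cD$ is compact, this is Hausdorff convergence.

The distribution of a state $(\cS,\pi,v)$ is carried by $E_J(v)$. Conversely, distinct elements of $E_J(v)$ have distinct supports by (N1). These supports form a compatible family, by Lemma~\ref{lem-stable} with all $v_S=v$. So every distribution on $E_J(v)$ is the distribution of a state. This proves (i).

Part (iii) follows by applying (ii) to the sets of $\rho$ whose means lie in the open and the closed ball around $\tau$. The state $(\{B_t\},1,J_t\tau_t)$ has mean $\tau_t$, so $\cH^*(\tau)\ge0$. \qed

\subsection{Proofs of Propositions~\ref{prop-generic} and~\ref{prop-finite}}

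\begin{proof}[Proof of Proposition~\ref{prop-generic}]
Let a sequence of payoffs converge in $C^1$ to those of a generic game. Their aggregate equilibria accumulate only at those of the limit. Along a convergent sequence of equilibria, the supports and the sets of maximizers eventually equal the limit sets $B_t$. Invertibility of $\Lambda$ and nondegeneracy are open conditions. This proves openness.

Now fix $(u_t)$ and consider the payoffs $u_t(\sigma)+c_t+K_t\sigma$. Fix nonempty sets $B_t\subseteq A_t$. Let $X$ be the manifold of tuples $(\tau_t,p_t,K_t)_t$, where $\tau_t$ has support $B_t$ and $p_t\in\bR^A$ is constant on $B_t$. Map $X$ to the space of coefficients $(c_t,K_t)_t$ by
\[
c_t=p_t-u_t(s(\tau))-K_ts(\tau).
\]
This is a $C^1$ map between manifolds of equal dimension. Every aggregate equilibrium with supports $B_t$ of a perturbed game gives a preimage of its coefficients.

The critical points are those at which $\Lambda$ is singular, and their image is null by Sard's theorem. The points at which a coordinate of some $p_t$ outside $B_t$ equals its value on $B_t$ form a null set. So do the points at which some $(J_t,\tau_t)$ is degenerate, by Lemma~\ref{lem-null} and Fubini's theorem, because $K_t$ translates $J_t$. A $C^1$ map takes these null sets to null sets. There are finitely many choices of $(B_t)$, so almost every perturbed game is generic. Density follows.
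\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-finite}]
By Lemma~\ref{lem-structure}(i) and compactness, for all large $n$, players with the same type and support use the same strategy in every equilibrium. The equilibria with a given support profile are therefore described by the class strategies $\xi_{t,S}$. These satisfy the square system
\begin{equation}\label{eq-square}
P_S\,z_{t,S}(\xi)=0
\end{equation}
and some inequalities. The numbers of variables and conditions are bounded, and the conditions are polynomial of degree at most $n$. Such a set has a number of connected components that is polynomial in $n$ \citep[Chapter 7]{BPR}. This proves (i).

For (ii), fix $n$ and the class sizes $k_{t,S}$. Regard the values $u_t((e_a+k)/n)_a$ as parameters, where $k$ ranges over the action counts of $n-1$ players. Put $L_{t,S}(y)=\sum_b\xi_{t,S}(b)y_b$. The action counts of the opponents of a member of class $(t,S)$ have the generating function
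\[
\frac1{L_{t,S}}\prod_{t',S'}L_{t',S'}^{\,k_{t',S'}} .
\]
For fixed $t$ the forms $L_{t,S}$ have distinct supports, so no two are proportional. Their reciprocals have poles on distinct hyperplanes, and are therefore linearly independent. Thus, at each $\xi$, the linear map from the parameters to the vectors $(z_{t,S})$ is onto.

By parametric transversality, for almost all parameters every solution of \eqref{eq-square} with the prescribed supports is nonsingular. The solution set is then discrete and semialgebraic, hence finite. The exceptional parameters form a semialgebraic null set, which is nowhere dense. Evaluation of $C^1$ payoffs at the finitely many grid points is a continuous open map. So finiteness holds on an open dense set of payoffs. Intersect these sets over all $n$ and all class sizes, and with the set of generic games.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-dich}}

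We use the index theorem for symmetric equilibria \citep[Chapter 13]{HS}. If (N1) holds and no $\ell_{S,a}$ vanishes at $v$, then all equilibria of the self-impact game are regular, and
\begin{equation}\label{eq-index}
\sum_{x\in E_J(v)}\sign\det J_{\supp x}=1 .
\end{equation}
The points that witness compatibility of a family form an open set, so we can always choose one at which \eqref{eq-index} applies.

\medskip
\noindent\textbf{Part (ii).} If all the determinants are positive, \eqref{eq-index} shows that a compatible family has only one member. Hence $\cH^*(\tau)=0$.

Suppose next that $E_{J_t}(J_t\tau_t)$ contains a point other than $\tau_t$. Its support $S$ differs from $B_t$ by (N1). By (N5), all functions of the family $\{B_t,S\}$ are positive at $J_t\tau_t$. Since $R_{B_t}$ is invertible on $V_{B_t}$, the equation
\[
(1-\varepsilon)x_{B_t}(v)+\varepsilon x_S(v)=\tau_t
\]
has a solution $v=J_t\tau_t+O(\varepsilon)$ for small $\varepsilon>0$. This gives a state with mean $\tau_t$ and positive entropy. If $\det(J_t)_{B_t}<0$, then (N5) and \eqref{eq-index} supply the additional point.

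\medskip
\noindent\textbf{Part (i).} By Lemma~\ref{lem-structure}, the means of equilibria near $\tau$ converge to $\tau$. Suppose that along a subsequence some player of type $t$ has a support $S\ne B_t$ in such an equilibrium. By the same lemma and compactness, there is a state $(\cS,\pi,v)$ for $J_t$ with mean $\tau_t$ and $S\in\cS$, possibly with $\pi_S=0$.

Its entropy is zero, so $\pi$ is a point mass. As the mean has support $B_t$, this mass is on $B_t$, and $v$ equals $J_t\tau_t$ up to a constant. Then $x_S(v)$ is a second element of $E_{J_t}(J_t\tau_t)$. This contradicts part (ii).

So for large $n$ all players of type $t$ use one strategy $\xi_t$, with support $B_t$. The tuple $\xi$ is a zero of the map $\xi\mapsto(P_{B_t}z_{t,B_t}(\xi))_t$. By Lemma~\ref{lem-payoff}(i)--(ii), these maps converge in $C^1$ to $\xi\mapsto(P_{B_t}u_t(s(\xi)))_t$, whose derivative at $\tau$ is $\Lambda$. They are therefore injective on a fixed neighborhood of $\tau$ for large $n$. This gives uniqueness, and Theorem~\ref{thm-main}(iii) gives existence.

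\medskip
\noindent\textbf{Part (iii).} We may assume that pure equilibria near $\tau$ exist for infinitely many $n$. Their means converge to $\tau$, so their number is at most $\exp(n\sum_tm_tH(\tau_t)+o(n))$. By Lemma~\ref{lem-structure}(ii), the family of all singletons in $B_t$ is compatible for every $t$. This gives a state with mean $\tau_t$ and entropy $H(\tau_t)$.

Take $t$ with $|B_t|\ge2$, and a witness $v$ at which \eqref{eq-index} applies. The vertices contribute $|B_t|$ to the sum, so $E_{J_t}(v)$ contains a point $x$ that is not a vertex. Give $x$ the weight $\varepsilon$, and give each $e_a$ the weight $\tau_t(a)-\varepsilon x_a$. This state has mean $\tau_t$ and entropy $H(\tau_t)+\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. Hence $\cH^*(\tau)>\sum_tm_tH(\tau_t)$, and Theorem~\ref{thm-main}(iii) completes the proof. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor-select}]
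By upper semicontinuity, the maximum of $\cH$ on the compact complement of $O$ is smaller than its global maximum. Apply Theorem~\ref{thm-main}(ii) and Proposition~\ref{prop-finite}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-two}]
All aggregate equilibria are regular. At a pure one, the conditions are trivial and the entropy is zero.

At a zero $q$, put $\kappa=D'(q)$. In the self-impact game, a player who chooses $b$ with probability $p$ gains $\theta-\kappa p$ from $b$, where $\theta$ is an affine function of $v$. The inequalities for the supports $\{a\}$, $\{b\}$ and $A$ are
\[
\theta\le0,\qquad\theta\ge\kappa,\qquad0\le\theta/\kappa\le1 .
\]
Conditions (N1)--(N5) follow by inspection, for every $\kappa\ne0$ and $q\in(0,1)$.

If $\kappa>0$, no two supports are compatible. The only state with the required mean, up to adding a constant to $v$, is good and has entropy zero.

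If $\kappa<0$, all three supports are compatible. Up to order, the lists with the required mean are
\[
\bigl(\pi_ae_a,\ \ \pi_be_b,\ \ (1-q-\pi_a)e_a+(q-\pi_b)e_b\bigr),\qquad0\le\pi_a\le1-q,\quad0\le\pi_b\le q .
\]
The interior points of this rectangle come from good states, so (N6) holds. Maximizing $H(\pi_a,\pi_b,1-\pi_a-\pi_b)$ over the rectangle gives the formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-max}]
For $u(\sigma)=-\sigma$, the uniform distribution is the only aggregate equilibrium, and it is regular. At $v=0$, the strategy $x_S(v)$ is uniform on $S$ and every $\ell_{S,a}$ is positive. Let $\pi$ be uniform on all nonempty subsets of $A$. This state has the uniform mean, and it is good because $\sum_S\pi_SR_S=-\sum_S\pi_SP_S$.

Every sufficiently close payoff function also has a unique aggregate equilibrium, which is regular. By invertibility, a small change of $v$ gives a good state with the same $\pi$ and the new mean.

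For large $n$, every support profile whose frequencies are within $n^{-1/3}$ of $\pi$ then carries an equilibrium. Otherwise a sequence of exceptions would contradict Lemma~\ref{lem-exist}. By Chebyshev's inequality, these profiles form a fraction $1-o(1)$ of all $(2^{|A|}-1)^n$ support profiles.
\end{proof}

\end{document}
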